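# On the Hardness of Nonvertical Affine Degeneracy under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract** Given $n$ points in $\mathbb{Z}^d$, do some $d+1$ of them lie on a nonvertical hyperplane? Dually, do some $d+1$ of $n$ given hyperplanes have a common point? This is the form in which affine degeneracy enters the lower bounds for robust estimators such as least trimmed squares (LTS). It can be decided in $O(n^d)$ time, but the standard reduction from $k$-SUM cannot account for more than about half of this exponent. We prove that, under the Strong Exponential Time Hypothesis (SETH), the exponent is $d-o(d)$ as $d\to\infty$. Under the same hypothesis we obtain this exponent for counting affinely dependent $(d+1)$-subsets, and for approximating the LTS cost within any factor. We also obtain the exponent $k-o(k)$ for noiseless $k$-sparse regression, and for LTS with $k$ outliers in unrestricted dimension. The decision problem in which vertical hyperplanes also count as degeneracies is not covered.

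**Keywords** Affine degeneracy · Robust estimation · Least trimmed squares estimator · Sparse regression · Lower bounds

## 1 Introduction

Let $P$ be a set of $n$ points $(x_{i,1},\ldots,x_{i,d-1},y_i)$ in $\mathbb{R}^d$. A vector $\boldsymbol\beta\in\mathbb{R}^d$ describes the *nonvertical* hyperplane $y=\sum_{j<d}\beta_jx_j+\beta_d$, and the *residual* of a point is its signed vertical distance from this hyperplane. For an integer $h\le n$, the LTS estimator minimizes the sum of the $h$ smallest squared residuals. The LTA estimator uses absolute values in place of squares, and the LMS estimator minimizes the $h$th smallest squared residual. All three have cost zero exactly when $h$ points lie on a nonvertical hyperplane. Since there are $d$ parameters, the first interesting case is $h=d+1$.

*Nonvertical Degeneracy:* Given $n$ points in $\mathbb{Z}^d$, decide whether $d+1$ of them lie on a nonvertical hyperplane.

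If vertical hyperplanes are admitted too, this is the *affine degeneracy* problem. Both problems can be solved in $O(n^d)$ time by building the dual arrangement [8]. Mount, Netanyahu, Piatko, Silverman, and Wu [20] base all of their lower bounds for LTS and LTA on the conjecture that affine degeneracy needs $\Omega(n^d)$ time. Erickson, Har-Peled, and Mount [10] do the same for LMS. An estimator sees only nonvertical hyperplanes, so it is the nonvertical problem that such a reduction decides (see the proof of Lemma 9 in [20]). Affine degeneracy reduces to it by taking each coordinate axis in turn as the vertical one.

The evidence for the exponent $d$ has been limited. Erickson and Seidel [11] proved that $\Omega(n^d)$ sidedness queries are necessary, but this does not constrain algorithms that do other arithmetic on the coordinates. For general algorithms the standard argument is a reduction from $(d+1)$-SUM [9, 13]. It gives $n^{\Omega(d)}$ under the Exponential Time Hypothesis [22]. It cannot give an exponent above $\lceil (d+1)/2\rceil$, because $k$-SUM can be solved by meeting in the middle. Moreover, Alman and Vassilevska Williams [3] have now solved 3SUM in truly subquadratic time, and Chan et al. [6] have refuted the $k$-SUM hypothesis for odd $k$. Fischer [12] has restored quadratic lower bounds for a number of geometric problems, using a hypothesis about arithmetic progressions.

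In this paper we show that the full exponent is asymptotically correct for nonvertical degeneracy, assuming SETH [17]. This hypothesis states that there is no $\varepsilon>0$ such that, for every $w$, satisfiability of $w$-CNF formulas on $N$ variables can be decided in $O(2^{(1-\varepsilon)N})$ time. We say that a problem *requires $n^{d-o(d)}$ time* if, for every $\varepsilon>0$, it has an $O(n^{(1-\varepsilon)d})$ time algorithm for only finitely many values of $d$. A different algorithm may be used for each $d$. Table 1 lists our results.

**Table 1** Summary of results. All lower bounds assume SETH

| Problem | Upper bound | Lower bound | Theorem |
|---|---|---|---|
| Nonvertical degeneracy | $O(n^d)$ | $n^{d-o(d)}$ | 2 |
| Counting affinely dependent $(d+1)$-subsets | $O(n^{d+1})$ | $n^{d-o(d)}$ | 2 |
| LTS, LTA or LMS within any factor, with $h=d+1$ or $h$ a fixed fraction of $n$ below 1 | $O(n^{d+1})$ | $n^{d-o(d)}$ | 3 |
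| Noiseless $k$-sparse regression with $n$ variables and $k+1$ observations | $O(n^k)$ | $n^{k-o(k)}$ | 4 |
| LTS with $k$ outliers, dimension unrestricted | $n^{k+O(1)}$ | $n^{k-o(k)}$ | 5 |

Two limitations should be stated at the outset. First, the bounds are asymptotic in $d$, and they say nothing about any particular dimension. Second, our point sets have many vertical degeneracies. For affine degeneracy with vertical hyperplanes admitted, we therefore obtain hardness of counting but not of deciding.

The reduction divides the $N$ variables of a formula into almost $d$ blocks and creates one hyperplane for each assignment to each block. Thus $n$ is about $2^{N/d}$. This leaves only $o(d)$ dimensions for checking clauses, so the checking has to be done by the assignment hyperplanes themselves. We arrange that one hyperplane from each class forms a triangular system, whose solution multiplies the coefficients chosen by different blocks. The result is a single integer, with far fewer than $N$ bits, that reveals whether the assignment satisfies the formula. A last hyperplane tests a guess for this integer.

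In Sect. 2 we show how to pack Boolean vectors into integers so that one multiplication performs many conjunctions. In Sect. 3 we present the reduction (see Theorem 1), including a congruence argument that excludes every unintended concurrency. In Sect. 4 we derive the lower bounds.

The closest earlier work in terms of technique concerns Hopcroft's problem of finding an orthogonal pair among integer vectors. Williams [25] and Chen [7] proved it hard in slowly growing dimension by packing Boolean vectors into integers and enumerating the possible inner products. The enumeration of a short certificate also appears in [1, 2]. We recall that a recent preprint of Saha, Xu, and Ye [24] uses number fields to remove the growth in the dimension. Section 2 should be viewed as a many-factor version of these ideas, built on the number field codes of Lenstra [19] and Guruswami [16], and we prove what we need. The main new step is in Sect. 3. It realizes the computation as a concurrency of exactly $d+1$ uncolored hyperplanes, almost all of which carry their own share of the assignment.

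For sparse regression, Gupte and Vaikuntanathan [15] showed that exhaustive search is essentially optimal for minimizing the squared error, under hypotheses about weighted cliques or lattices. They used SETH for other norms. Our bound holds for an exact fit, and hence in every norm.

Throughout, $d$ and $k$ are constants, and logarithms are to base 2. Algorithms run on a word RAM. The lower bounds hold for integers of $O(\log n)$ bits, where the constant depends on $d$ or $k$. All reductions are deterministic, so the bounds extend to randomized algorithms under the randomized form of SETH.

## 2 Packing Boolean Vectors into Integers

Fix integers $T,D\ge2$, and write $u\circ v$ for the coordinatewise product of two vectors. An *expression* of length $\sigma$ is a list $\mathbf u$ of at most $T$ tuples $(u_{t,1},\ldots,u_{t,D})$ of vectors in $\{0,1\}^\sigma$. Given a map $E$ from $\{0,1\}^\sigma$ to a commutative ring, define

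$$\operatorname{count}(\mathbf u)=\sum_t u_{t,1}\circ\cdots\circ u_{t,D}\in\{0,\ldots,T\}^\sigma,\qquad E(\mathbf u)=\sum_t\prod_{l=1}^D E(u_{t,l}).$$

The aim of this section is to make $E(\mathbf u)$ determine $\operatorname{count}(\mathbf u)$ while spending a number of bits per coordinate that is independent of $\sigma$ and only logarithmic in $T$.

**Lemma 1** *For fixed $T,D$ and all sufficiently large $\sigma$, one can construct in $2^{o(\sigma)}$ time an integer $q$, a map $E:\{0,1\}^\sigma\to\mathbb{Z}/q$, and a map $\operatorname{Dec}$ defined on $\mathbb{Z}/q$, such that:*

(i) *$\operatorname{Dec}(E(\mathbf u))=\operatorname{count}(\mathbf u)$ for every expression $\mathbf u$;*

(ii) *$\log q=O(\sigma D^2\log(TD))$, with an absolute constant;*

(iii) *the prime factors of $q$, and the time to evaluate either map, are bounded by a polynomial in $\sigma$, which may depend on $T$ and $D$.*

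We first prove that a suitable integer map exists. We then find it for very short vectors by exhaustive search, and extend it by Chinese remaindering.

### 2.1 Existence

We use two classical results.

**Fact 1** (Class field towers [14], [21, Chap. X]) *There are a constant $c_0\ge1$ and totally real number fields $K_j$ of degree $2^j$, for all $j\ge1$, such that $K_j$ has discriminant at most $c_0^{2^j}$ and the prime $2$ splits completely in $K_j$.*

Here is the standard derivation. Let $K_1$ be generated by the square root of a product of twelve distinct primes congruent to 1 modulo 8. Let $S$ consist of its two real places and its two primes above 2. By genus theory the class group has 2-rank at least 10, so the $S$-class group has 2-rank at least 8. This exceeds the Golod–Shafarevich threshold $2+2\sqrt{|S|+1}$. Hence the maximal unramified 2-extension of $K_1$ in which $S$ splits completely is infinite. It contains a chain of quadratic extensions, all with the root discriminant of $K_1$.

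**Fact 2** (Banaszczyk [4]) *For a lattice of full rank in $\mathbb{R}^m$, the product of its covering radius and the length of a shortest nonzero vector of its dual is at most $m/2$.*

**Lemma 2** *There is an absolute constant $C$ such that, for every $b\ge1$, there is a map $E_0:\{0,1\}^b\to\mathbb{Z}$ with the following properties. Its values have magnitude at most $2^{CbD\log(TD)}$, and $E_0(\mathbf u)\neq E_0(\mathbf u')$ whenever $\operatorname{count}(\mathbf u)\ne\operatorname{count}(\mathbf u')$.*

*Proof* Take a field from Fact 1 whose degree $m$ satisfies $b\le m\le2b$. Let $\mathcal O$ be its ring of integers, viewed as a lattice in $\mathbb{R}^m$ through the real embeddings $\iota_1,\ldots,\iota_m$. The dual lattice is the codifferent, whose nonzero elements have field norm at least $c_0^{-m}$ in absolute value. By the inequality of arithmetic and geometric means, they have length at least $\sqrt m/c_0$. By Fact 2, the covering radius of $\mathcal O$ is at most $c_0\sqrt m/2$ (cf. [5]).

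Choose $a$ with $T<2^a\le2T$, and let $R=c_0T$. Since 2 splits completely, the ring $\mathcal O/2^a\mathcal O$ is isomorphic to $(\mathbb{Z}/2^a)^m$. Pad each $u\in\{0,1\}^b$ with zeros to length $m$. By the covering radius bound for $2^a\mathcal O$, the residue class $u$ has a representative $\alpha(u)\in\mathcal O$ with

$$\sum_{j=1}^m\iota_j(\alpha(u))^2\le mR^2.$$

Consider expressions $\mathbf u,\mathbf u'$ with different counts. The counts differ modulo $2^a$ as well, so $\delta=\alpha(\mathbf u)-\alpha(\mathbf u')$ is a nonzero algebraic integer. At most $2TD$ vectors $u$ occur in the two expressions. Let $\mu_j$ be the maximum of 1 and the numbers $|\iota_j(\alpha(u))|$ for these vectors. Then

$$|\iota_j(\delta)|\le2T\mu_j^D\qquad\text{and}\qquad\frac1m\sum_j\mu_j^2\le3TDR^2.$$

Applying the inequality of the means again, we have

$$\prod_{j=1}^m 2T\mu_j^D\ \le\ W:=(2T)^m(3TDR^2)^{mD/2}.$$

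Every factor on the left is at least 1, and $\prod_j|\iota_j(\delta)|\ge1$. Therefore

$$|\iota_1(\delta)|\ge1/W\qquad\text{and}\qquad2T\mu_1^D\le W. \tag{1}$$

Let $M=\lceil D2^DW^2\rceil$, and define $E_0(u)=\lfloor M\iota_1(\alpha(u))\rfloor$. Replacing each $\iota_1(\alpha(u))$ by $E_0(u)/M$ changes a product of $D$ factors by at most $D(2\mu_1)^{D-1}/M$. There are at most $2T$ products, so by (1),

$$\left|\frac{E_0(\mathbf u)-E_0(\mathbf u')}{M^D}-\iota_1(\delta)\right|\le\frac{D2^{D-1}W}{M}\le\frac1{2W}.$$

Hence $E_0(\mathbf u)\ne E_0(\mathbf u')$. Finally, $|E_0(u)|\le MR\sqrt m+1$, and the logarithm of this bound is $O(bD\log(TD))$. □

### 2.2 Construction

*Proof of Lemma 1* Let $b=\lceil\frac12\log\sigma\rceil$. There are $2^{O(\sqrt\sigma\log\sigma)}$ integer maps on $\{0,1\}^b$ that obey the size bound of Lemma 2. There are only $\sigma^{O(1)}$ expressions of length $b$, so each map can be tested in polynomial time. We can therefore find $E_0$ in $2^{o(\sigma)}$ time, together with a table that gives $\operatorname{count}(\mathbf u)$ from $E_0(\mathbf u)$.

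All values $E_0(\mathbf u)$ have magnitude at most $V=T2^{CbD^2\log(TD)}$. Let $X=\lceil\max(2V,\sigma^2)\rceil$, which is polynomial in $\sigma$, and let $\ell=\lceil\sigma/b\rceil$. For large $\sigma$ the interval $(X,2X]$ contains $\ell$ distinct primes $q_1,\ldots,q_\ell$. Let $q$ be their product. Then $\log q\le\ell\log(2X)=O(\sigma D^2\log(TD))$.

Cut each $u\in\{0,1\}^\sigma$ into pieces $u^{(1)},\ldots,u^{(\ell)}$ of length $b$, padding the last one with zeros. Define $E(u)$ by the congruences $E(u)\equiv E_0(u^{(j)})\pmod{q_j}$. For an expression $\mathbf u$ we then have $E(\mathbf u)\equiv E_0(\mathbf u^{(j)})\pmod{q_j}$. Since $q_j>2V$, this residue determines the integer $E_0(\mathbf u^{(j)})$, and the table supplies the $j$th piece of the count. The map $\operatorname{Dec}$ performs these lookups, and returns a failure symbol if one of them is unsuccessful. □

## 3 The Reduction

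A *$(w,\Delta)$-formula* is a CNF formula in which each clause has between 1 and $w$ literals, on distinct variables, and each variable occurs in at most $\Delta$ clauses. A set of hyperplanes is *concurrent* if they have a common point. This section is devoted to the following unconditional result.

**Theorem 1** *For all $w,\Delta\ge1$ and $0<\eta<1$ there is a $d_0$ such that the following holds for each fixed $d\ge d_0$. Given a $(w,\Delta)$-formula with a sufficiently large number $N$ of variables, one can compute in $O(2^{\eta N})$ time a list of at most $2^{\eta N}$ sets of $n$ hyperplanes in $\mathbb{R}^d$, where*

$$2^{N/d}\le n\le2^{(1+\eta)N/d}.$$

*Their equations have integer coefficients of magnitude at most $n^d$. The formula is satisfiable if and only if one of the sets contains $d+1$ concurrent hyperplanes.*

Throughout this section let

$$\chi=w\Delta+1\qquad\text{and}\qquad g=\lfloor d^{1/(2\chi)}\rfloor,$$

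and assume that $d\ge16\chi^2$. In Sect. 3.1 we write the numbers of falsified clauses as the count of an expression of length about $\Delta N/g$. In Sect. 3.2 we describe a linear system that evaluates this expression, and in Sect. 3.3 we choose its coefficients. In Sect. 3.4 we determine all concurrencies and complete the proof.

### 3.1 Organizing the Formula

By greedy coloring, assign each variable to one of $\chi$ *layers* so that no clause has two variables in the same layer. In the same way, give each clause one of $\chi$ *colors* so that clauses with a common variable have different colors.

Arrange the clauses of each color in a table with $g$ rows, one clause per cell, leaving some cells empty if necessary. There are at most $\Delta N$ clauses. By adding empty columns we may assume that the $\chi$ tables have exactly

$$\sigma=\lceil\Delta N/g\rceil+\chi$$

columns in all. These columns index the coordinates of our Boolean vectors.

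A *profile* is a choice of one row in each table. It *selects* the clauses in those rows, and so it selects at most one clause in each column. The clauses that contain a given variable lie in different tables, so some profile selects all of them. Fix such a profile for each variable. A *group* is a pair consisting of a layer and a profile, and each variable now belongs to one group. There are $\chi g^\chi\le\chi\sqrt d$ groups, some of which may have no variables.

Next we divide the groups into *blocks*. Let

$$\kappa=d-(\chi-1)g^\chi\qquad\text{and}\qquad\nu=\left\lceil\frac{N}{\kappa-\chi g^\chi}\right\rceil\le\frac N{d-2\chi\sqrt d}+1. \tag{2}$$

Divide a group with $N'$ variables into $\lfloor N'/\nu\rfloor+1$ blocks, possibly empty, of at most $\nu$ variables each. This produces at most $N/\nu+\chi g^\chi\le\kappa$ blocks. Add empty blocks to any group until there are exactly $\kappa$. Block $i$ inherits the layer and the profile $\pi_i$ of its group, and it *holds* the literals of its variables.

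If a clause has no variable in some layer, we add to it a literal that is constantly false. This literal is held by any one block of that layer whose profile selects the clause. Such a block exists because every group has a block. Now every clause has exactly one literal in each layer, and each literal is held by a block whose profile selects its clause.

Given an assignment $x_i$ to the variables of block $i$, let $f_i(x_i)\in\{0,1\}^\sigma$ mark the columns that contain a clause of which block $i$ holds a false literal. Given two profiles, let $m(\pi,\pi')\in\{0,1\}^\sigma$ mark the columns of those tables in which $\pi$ and $\pi'$ choose the same row.

**Lemma 3** *For any assignment $x=(x_1,\ldots,x_\kappa)$, coordinate $s$ of*

$$\sum_{i_1,\ldots,i_\chi}f_{i_1}(x_{i_1})\circ m(\pi_{i_1},\pi_{i_2})\circ f_{i_2}(x_{i_2})\circ\cdots\circ m(\pi_{i_{\chi-1}},\pi_{i_\chi})\circ f_{i_\chi}(x_{i_\chi}) \tag{3}$$

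*is the number of clauses of column $s$ that $x$ falsifies. Here $i_\lambda$ ranges over the blocks of layer $\lambda$.*

*Proof* A term has a 1 in coordinate $s$ exactly when all its profiles choose the same cell of column $s$, and each of its blocks holds a false literal of the clause in that cell. Such a clause is falsified. Conversely, a falsified clause gives exactly one such term, namely the sequence of blocks that hold its literals. □

The sum (3) is the count of an expression $\mathbf u(x)$ with parameters $T=d^\chi$ and $D=2\chi-1$. Let $q$, $E$, and $\operatorname{Dec}$ be given by Lemma 1 for these parameters. Then

$$\log q=O(\sigma\chi^3\log d), \tag{4}$$

and $x$ satisfies the formula if and only if $\operatorname{Dec}(E(\mathbf u(x)))$ is the zero vector.

### 3.2 The Template

We introduce an unknown $c_i$ for each block $i$, and an unknown $z_G$ for each group $G$ outside the first layer. By (2) there are exactly $d$ unknowns, which we also denote by $\xi_1,\ldots,\xi_d$. Our hyperplanes fall into $d+1$ *classes*, with equations of the following shapes:

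$$c_i=r\qquad\text{for a block $i$ of layer 1}, \tag{5}$$

$$z_G-\sum_{i\text{ in layer }\lambda-1}a_{G,i}\,c_i=0\qquad\text{for a group $G$ of layer }\lambda\ge2, \tag{6}$$

$$c_i-a_i\,z_G=r\qquad\text{for a block $i$ of such a group }G, \tag{7}$$

$$\sum_{j=1}^da^*_j\,\xi_j=Q. \tag{8}$$

One equation from each of the first $d$ classes gives a triangular system with unit diagonal, which can be solved layer by layer.

Two equations from the same class of type (7) determine $z_G$. They could thus take the place of a missing class and create an unintended concurrency. To control this, we define a symbolic matrix $A$ with $d$ columns, and a right-hand side $\mathbf r$. We call $(A\mid\mathbf r)$ the *template*. It has two kinds of rows.

- Each of the $d+1$ classes contributes an *ordinary row*. This is the left side of its equation, with $a_{G,i}$, $a_i$, and $a^*_j$ regarded as distinct indeterminates. Its right side is 0.
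- Each class $i$ of type (7) also contributes an *extra row*, which represents the equation $z_G=\theta_i$. Here $\theta_i$ is a new indeterminate.

Ranks of submatrices of the template are taken over the field of rational functions in the indeterminates.

**Lemma 4** *If $J$ is a set of $d+1$ rows of the template that includes an extra row, then $\operatorname{rank}(A_J\mid\mathbf r_J)>\operatorname{rank}A_J$.*

*Proof* Any $d$ ordinary rows of $A$ are independent. Indeed, the first $d$ form a triangular matrix with unit diagonal, and the last consists of indeterminates that appear nowhere else.

The $d+1$ rows of $A_J$ satisfy a nontrivial linear relation whose coefficients do not involve the $\theta_i$. Since $J$ has at most $d$ ordinary rows, this relation uses an extra row. Applied to $\mathbf r_J$, it therefore gives a nonzero linear form in the $\theta_i$. □

Choose integers $\bar a_{G,i},\bar a_i,\bar a^*_j,\bar\theta_i$ at which every minor of the template that is not identically zero takes a nonzero value. For fixed $d$ there are only finitely many possible templates. These integers can thus be found in constant time, and the values of the minors are bounded by a constant.

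Let $p$ be a prime with $2^\nu<p\le2^{\nu+1}$. Since $\nu\ge N/d$, for large $N$ this prime exceeds the magnitudes of all these minors. By Lemma 1(iii) it also exceeds every prime factor of $q$. Below, congruences modulo powers of $p$ are taken in the ring of rationals whose denominators are prime to $p$. We will use the following two observations.

(R1) Substituting numbers for the indeterminates cannot increase the rank of a submatrix of the template.

(R2) Suppose that a rational matrix is congruent modulo $p$ to a submatrix of the template evaluated at the chosen integers. Then its rank is at least the symbolic rank of that submatrix.

The second holds because a nonzero minor of maximum order remains nonzero modulo $p$.

### 3.3 The Hyperplanes

Let $H=qp^3$. We specify each coefficient by its residues modulo $q$ and modulo $p^3$, and take the representative in $\{1,\ldots,H\}$. The residues modulo $q$ evaluate the formula. The residues modulo $p^3$ exclude unintended concurrencies.

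Number the assignments to each block by distinct integers $t$ with $0\le t<2^\nu$. The class of block $i$ has one hyperplane for each assignment $x_i$, and each class of type (6) has a single hyperplane. Table 2 gives the coefficients. (The quadratic term plays the role of Erdős's parabola modulo $p$, which has no three collinear points [23].)

**Table 2** The coefficients. Here $t$ is the number of the assignment $x_i$, and $\pi_G$ is the profile of $G$

| Coefficient | Modulo $q$ | Modulo $p^3$ |
|---|---|---|
| $r$ in (5) | $E(f_i(x_i))$ | $pt$ |
| $a_{G,i}$ in (6) | $E(m(\pi_i,\pi_G))$ | $\bar a_{G,i}$ |
| $a_i$ in (7) | $E(f_i(x_i))$ | $\bar a_i+pt$ |
| $r$ in (7) | $0$ | $-pt\bar\theta_i-p^2t^2$ |
| $a_j^*$ in (8) | $1$ if $\xi_j=c_i$ for a block $i$ of layer $\chi$, and $0$ otherwise | $\bar a_j^*$ |

Let $\mathcal H$ be the union of the first $d$ classes. For an integer $Q$, let $\mathcal H_Q$ consist of $\mathcal H$ and the single hyperplane (8). These hyperplanes are distinct. Different classes involve different sets of unknowns, and within a class either $r$ or $a_i$ determines $t$.

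An assignment $x$ picks one hyperplane from each class of $\mathcal H$, and every such choice comes from an assignment. The chosen hyperplanes meet in a single point. Define the *output* $Q(x)$ to be the value of the left side of (8) at this point. Let $U=(2dH^2)^{\chi+1}$.

**Lemma 5** *For every assignment $x$, the output $Q(x)$ is a multiple of $p$ in $\{1,\ldots,U\}$, and $Q(x)\equiv E(\mathbf u(x))\pmod q$.*

*Proof* Solve the system layer by layer. Every right side $r$ is a positive multiple of $p$, so the same is true of every unknown and of $Q(x)$.

The unknowns of layer 1 are at most $H$. Equation (6) increases the bound by a factor of at most $dH$, and (7) by a factor of at most $2H$. Thus all unknowns are at most $(2dH^2)^\chi$, and $Q(x)\le U$.

Modulo $q$, a block of layer 1 has $c_i\equiv E(f_i(x_i))$. A block of layer $\lambda\ge2$ has

$$c_i\equiv E(f_i(x_i))\sum_{i'\text{ in layer }\lambda-1}E(m(\pi_{i'},\pi_i))\,c_{i'}.$$

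The output is congruent to the sum of the $c_i$ over layer $\chi$. Expanding this recurrence gives $E(\mathbf u(x))$. □

### 3.4 Concurrent Subsets

**Lemma 6** *Let $Q$ be a multiple of $p$. Any $d+1$ concurrent hyperplanes of $\mathcal H_Q$ consist of one from each class. Consequently, such hyperplanes exist if and only if $Q=Q(x)$ for some assignment $x$.*

*Proof* Consider $d+1$ hyperplanes of $\mathcal H_Q$ through a common point. No two belong to the same class of type (5), because the hyperplanes of such a class are parallel.

Suppose that two of them belong to the class $i$ of type (7), with assignment numbers $t\ne t'$. Subtracting their equations and dividing by $p$, we obtain

$$\bigl((t-t')+p^2e\bigr)z_G=(t-t')\bigl(\bar\theta_i+p(t+t')\bigr)+p^2e'$$

for some integers $e,e'$. Since $0<|t-t'|<p$, the common point has $z_G=\zeta_i$, where $\zeta_i$ is a rational with denominator prime to $p$ and

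$$\zeta_i\equiv\bar\theta_i+p(t+t')\pmod{p^2}. \tag{9}$$

A third hyperplane of this class, with number $t''$, would give $t+t'\equiv t+t''\pmod p$, which is impossible. Thus no class occurs more than twice.

Assume, for a contradiction, that some class occurs twice. For every such class $i$, keep one of its two equations and replace the other by $z_G=\zeta_i$. The resulting system of $d+1$ equations still has a solution. Its equations correspond to a set $J$ of $d+1$ rows of the template, at least one of which is an extra row.

The coefficient matrix of this system arises from $A_J$ by substitution. By (R1), its rank is at most $\operatorname{rank}A_J$. By Table 2, congruence (9), and the hypothesis on $Q$, its augmented matrix is congruent modulo $p$ to $(A_J\mid\mathbf r_J)$ evaluated at the chosen integers. By (R2) and Lemma 4, the augmented matrix has rank greater than $\operatorname{rank}A_J$. So the system has no solution, a contradiction.

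Hence each of the $d+1$ classes occurs exactly once. The second assertion follows from the definition of $Q(x)$. □

*Proof of Theorem 1* List the sets $\mathcal H_Q$ for all multiples $Q$ of $p$ in $\{1,\ldots,U\}$ such that $\operatorname{Dec}(Q\bmod q)$ is the zero vector.

If $x$ satisfies the formula, then $\mathcal H_{Q(x)}$ is on the list by Lemmas 3 and 5, and it contains $d+1$ concurrent hyperplanes. Conversely, suppose that a listed set $\mathcal H_Q$ contains $d+1$ concurrent hyperplanes. By Lemma 6, $Q=Q(x)$ for some $x$. Then $\operatorname{count}(\mathbf u(x))=\operatorname{Dec}(Q\bmod q)=0$, so $x$ satisfies the formula.

It remains to check the sizes. Some block has at least $N/d$ variables, so

$$2^{N/d}\le n\le d2^\nu+1.$$

By (2), the upper bound is at most $2^{(1+\eta)N/d}$ once $d$, and then $N$, are sufficiently large. By (2) and (4), for large $N$,

$$\log U=O\bigl(\chi(\log d+\log q+\nu)\bigr)\le C'\,\frac{\log d}{g}\,N,$$

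where $C'$ depends only on $w$ and $\Delta$. Since $g=\lfloor d^{1/(2\chi)}\rfloor$, the factor $(\log d)/g$ tends to zero as $d$ grows. We may therefore assume that $U\le2^{\eta N/2}$. In particular, all coefficients are at most $U\le2^N\le n^d$ in magnitude.

The construction of Lemma 1 takes $2^{o(N)}$ time, and $p$ can be found in $2^{O(\nu)}$ time. Writing the list takes $Un\,N^{O(1)}$ time. For sufficiently large $d$, the total is $O(2^{\eta N})$. □

## 4 Hardness Results

We use the sparsification lemma [18] in the following form. For all $w$ and $\delta>0$ there is a $\Delta$ such that satisfiability of a $w$-CNF formula on $N$ variables reduces, in $2^{\delta N}N^{O(1)}$ time, to satisfiability of at most $2^{\delta N}$ many $(w,\Delta)$-formulas on $N$ variables. (The usual statement bounds the number of clauses by $O(N)$. The bound on occurrences follows by branching on the few variables that occur very often.)

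The next lemma contains the calculation that is common to all our lower bounds. Call the sets $\mathcal H_Q$ produced by Theorem 1 the *standard instances* of dimension $d$.

**Lemma 7** *Suppose that, for some $\varepsilon>0$ and infinitely many $d$, one can decide in $O(n^{(1-\varepsilon)d})$ time whether a standard instance of dimension $d$, given with its classes, contains $d+1$ concurrent hyperplanes. Then SETH is false.*

*Proof* We may assume that $\varepsilon<1$. Fix any $w$, and let $\Delta$ be given by the sparsification lemma with $\delta=\varepsilon/4$. Apply Theorem 1 with $\eta=\varepsilon/8$, using one of the assumed dimensions $d\ge d_0$. Up to polynomial factors, this decides satisfiability of $w$-CNF formulas in time

$$2^{\delta N}\cdot2^{\eta N}\cdot2^{(1-\varepsilon)(1+\eta)N}\le2^{(1-\varepsilon/2)N}.$$

The saving in the exponent does not depend on $w$. □

### 4.1 Hardness of Degeneracy Testing

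We can now prove our main result.

**Theorem 2** *Under SETH, each of the following problems requires $n^{d-o(d)}$ time.*

(i) *Decide whether $d+1$ of $n$ hyperplanes in $\mathbb{R}^d$, given by integer equations, have a common point.*

(ii) *Decide whether $d+1$ of $n$ points in $\mathbb{Z}^d$ lie on a nonvertical hyperplane.*

(iii) *Count the affinely dependent $(d+1)$-subsets of a set of $n$ points in $\mathbb{Z}^d$.*

*Proof* Part (i) is immediate from Lemma 7.

For (ii) we dualize a standard instance, taking care to remain on a grid of polynomial size. Order the unknowns so that $\xi_d$ is one of the $c_i$. Let $v\in\{0,1\}^d$ have a 1 in the position of each $c_i$ and a 0 in the position of each $z_G$. For a hyperplane $\langle a,\xi\rangle=r$ of the instance, let $s=\langle a,v\rangle$.

For types (5) and (7) we have $s=1$. For type (6) we have $s<0$, and for type (8) we have $s>0$. There are at most $d$ hyperplanes of these last two types. Hence the product $\Lambda$ of all the values $s$ is a nonzero integer of $O(\log n)$ bits. Map the hyperplane to the point

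$$\frac{\Lambda}{s}\,(a_1,\ldots,a_{d-1},r)\in\mathbb{Z}^d.$$

Distinct hyperplanes give distinct points. Under the invertible substitution

$$\xi=(\beta_1,\ldots,\beta_{d-1},0)+(\beta_d/\Lambda)v,$$

the equation $\langle a,\xi\rangle=r$ says precisely that this point lies on the nonvertical hyperplane $\boldsymbol\beta$. Part (ii) now follows from Lemma 7.

For (iii), use the same points. Points are affinely dependent exactly when the corresponding vectors $(a,r)$ are linearly dependent. If one point is taken from each class, the first $d$ normals are independent, so dependence is equivalent to concurrency. By Lemma 6, it suffices to count the dependent $(d+1)$-subsets that meet every class.

For a set $I$ of classes, let $\operatorname{dep}(I)$ be the number of dependent $(d+1)$-subsets of their union. By inclusion and exclusion, the desired number is

$$\sum_I(-1)^{d+1-|I|}\operatorname{dep}(I).$$

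The sum has constantly many terms. A union with fewer than $\sqrt n$ points is handled by exhaustive search in $O(n^{(d+1)/2})$ time. Every other union has coordinates that are polynomial in its own size, and is passed to the counting algorithm. We may assume that $\varepsilon\le1/3$, so that for $d\ge3$ the searches take $O(n^{(1-\varepsilon)d})$ time. Lemma 7 completes the proof. □

### 4.2 Hardness of Trimmed Estimators

An approximation of the optimal cost within any finite factor reveals whether that cost is zero. The following result therefore applies to the residual approximations of [20], whatever the allowed error.

**Theorem 3** *Fix a rational $0\le\gamma<1$, and let $h=\max(d+1,\lceil\gamma n\rceil)$. Under SETH, deciding whether the LTS, LTA, or LMS cost of $n$ points in $\mathbb{Z}^d$ with $h$ inliers is zero requires $n^{d-o(d)}$ time.*

*Proof* Take an instance of nonvertical degeneracy with $n_0$ points $(x,y)$ in $\mathbb{Z}^{d-2}$, where $n_0$ is large. As $n$ increases by one, $n-h$ increases by zero or one. So there is an $n=\Theta(n_0)$ with $n-h+d-1=n_0$. Let $e=h-d+1$.

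Replace each point $(x,y)$ by $(x,0,0,y)$, and add the $e$ points $(0,\ldots,0,1,j,0)$ for $1\le j\le e$. This gives $n_0+e=n$ points in $\mathbb{Z}^d$.

The coefficients $\beta_{d-2}$ and $\beta_{d-1}$ have no effect on the residuals of the original points. By taking $\beta_{d-2}=-\beta_d$ and $\beta_{d-1}=0$, we can always fit all $e$ new points. Thus $h=e+d-1$ points can be fitted exactly if and only if $d-1$ of the original points lie on a nonvertical hyperplane of $\mathbb{R}^{d-2}$. The result follows from Theorem 2(ii), since the loss of two dimensions is absorbed in the $o(d)$ term. □

### 4.3 Hardness of Sparse Regression and of Few Outliers

In *noiseless $k$-sparse regression* we are given an integer matrix $B$ with $n$ columns and an integer vector $\mathbf b$. The question is whether $\mathbf b$ is a real linear combination of at most $k$ columns of $B$.

**Theorem 4** *Under SETH, noiseless $k$-sparse regression requires $n^{k-o(k)}$ time, even if $B$ has only $k+1$ rows.*

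*Proof* Take a standard instance $\mathcal H_Q$ of dimension $d=k$. The columns of $B$ are the vectors $(a,r)\in\mathbb{Z}^{d+1}$ of the hyperplanes of $\mathcal H$, and $\mathbf b=(a^*,Q)$. By Lemmas 6 and 7, it suffices to show that $\mathbf b$ is a combination of at most $d$ columns if and only if $Q$ is an output.

Suppose that $Q=Q(x)$. The $d$ hyperplanes picked by $x$ have independent normals, and their common point lies on (8). Hence $\mathbf b$ is a combination of their columns.

Conversely, suppose that $\mathbf b$ is a combination of the columns of a set $\mathcal S\subseteq\mathcal H$ with $|\mathcal S|\le d$. We claim that the normals of $\mathcal S$ have rank $d$.

Let $J$ consist of the ordinary row of each class that $\mathcal S$ meets, and the extra row of each class of type (7) that it meets at least twice. Substitute in $A_J$ the coefficients of one member of $\mathcal S$ from each class. The resulting rows span the same space as the normals of $\mathcal S$. By (R1) and (R2), this space has dimension $\operatorname{rank}A_J$.

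If $\operatorname{rank}A_J<d$, then appending the ordinary row of (8) increases the symbolic rank, because that row consists of new indeterminates. By (R2), $a^*$ would then lie outside the span of the normals of $\mathcal S$. This contradicts the choice of $\mathcal S$, and proves the claim.

So $\mathcal S$ consists of $d$ hyperplanes with a common point. Equation (8) is a combination of their equations, and so it holds at that point. By Lemma 6, $Q$ is an output. □

With $k$ outliers, LTS can be solved in any dimension by trying all $\binom nk$ ways of discarding them. Our last result shows that the exponent of this method is asymptotically optimal.

**Theorem 5** *Under SETH, deciding whether the LTS cost of $n$ integer points with $h=n-k$ is zero requires $n^{k-o(k)}$ time, if the dimension is part of the input and may be as large as $n$.*

*Proof* Take an instance $(B,\mathbf b)$ of Theorem 4. We may assume that $\mathbf b$ lies in the column space of $B$, since otherwise the answer is negative. Let $B'=(B\mid B\mid-2B)$. The kernel of $B'$ contains the all-ones vector.

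By Cramer's rule we can compute an integer matrix $X$ whose columns form a basis of this kernel, with the all-ones vector as its last column. We can also compute an integer vector $\mathbf y$ with $B'\mathbf y=\delta\mathbf b$, for some integer $\delta\ne0$. Since $B'$ has a constant number of rows, all entries have $O(\log n)$ bits, and the computation takes $O(n^2)$ time.

Regard each row of $X$, without its final 1, together with the corresponding entry of $\mathbf y$, as a point. These points are distinct. Two equal rows of $X$ would put a vector with exactly two nonzero entries in the row space of $B'$, whereas every nonzero vector of that space has at least three.

As $\boldsymbol\beta$ varies, the residual vector $\mathbf y-X\boldsymbol\beta$ ranges over all solutions $\mathbf e$ of $B'\mathbf e=\delta\mathbf b$. One of these has at most $k$ nonzero entries if and only if $\mathbf b$ is a combination of at most $k$ columns of $B$. The number of points is three times the number of columns of $B$, so the result follows from Theorem 4. □

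## 5 Conclusions

We have shown that, under SETH, finding $d+1$ points on a nonvertical hyperplane requires $n^{d-o(d)}$ time. The exponent of the classical arrangement algorithm is therefore asymptotically optimal, and the halving of the exponent that is possible for $k$-SUM has no counterpart here. The same conclusion holds for exhaustive search in noiseless sparse regression, and in LTS with few outliers and unrestricted dimension.

Two questions remain. The first is whether the bound holds for deciding affine degeneracy when vertical hyperplanes are admitted. Our output $Q(x)$ is short because the system (5)–(7) is triangular and has few layers, and this same structure produces vertical degeneracies.

The second question concerns the size of the $o(d)$ term. For fixed $w$ and $\Delta$, our reduction loses only an $O(d^{-1/(2\chi)}\log d)$ fraction of the exponent. SETH, however, gives no rate at which the complexity of $w$-CNF satisfiability approaches $2^N$, so we obtain no explicit bound. It would be interesting to know whether a standard hypothesis implies a lower bound of $n^{d-O(1)}$.

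## References

1. Aaronson, S., Wigderson, A.: Algebrization: a new barrier in complexity theory. ACM Trans. Comput. Theory **1**(1) (2009)
2. Abboud, A., Rubinstein, A., Williams, R.: Distributed PCP theorems for hardness of approximation in P. In: Proc. 58th IEEE Sympos. Found. Comput. Sci., pp. 25–36 (2017)
3. Alman, J., Vassilevska Williams, V.: Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783 (2026)
4. Banaszczyk, W.: New bounds in some transference theorems in the geometry of numbers. Math. Ann. **296**, 625–635 (1993)
5. Bayer-Fluckiger, E.: Upper bounds for Euclidean minima of algebraic number fields. J. Number Theory **121**, 305–323 (2006)
6. Chan, T.M., Itakura, R., Ma, Z., Yu, Y.: 3SUM made simpler (without matrix multiplication), $k$-SUM hypothesis refuted for odd $k$, and real 3SUM/APSP derandomized. arXiv:2610.42012 (2026)
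7. Chen, L.: On the hardness of approximate and exact (bichromatic) maximum inner product. Theory Comput. **16**(4), 1–50 (2020)
8. Edelsbrunner, H., O'Rourke, J., Seidel, R.: Constructing arrangements of lines and hyperplanes with applications. SIAM J. Comput. **15**, 341–363 (1986)
9. Erickson, J.: New lower bounds for convex hull problems in odd dimensions. SIAM J. Comput. **28**, 1198–1214 (1999)
10. Erickson, J., Har-Peled, S., Mount, D.M.: On the least median square problem. Discrete Comput. Geom. **36**, 593–607 (2006)
11. Erickson, J., Seidel, R.: Better lower bounds on detecting affine and spherical degeneracies. Discrete Comput. Geom. **13**, 41–57 (1995)
12. Fischer, N.: Beyond 3SUM-hardness for geometric problems. arXiv:2610.32162 (2026)
13. Gajentaan, A., Overmars, M.H.: On a class of $O(n^2)$ problems in computational geometry. Comput. Geom. Theory Appl. **5**, 165–185 (1995)
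14. Golod, E.S., Shafarevich, I.R.: On the class field tower. Izv. Akad. Nauk SSSR Ser. Mat. **28**, 261–272 (1964)
15. Gupte, A., Vaikuntanathan, V.: The fine-grained hardness of sparse linear regression. arXiv:2106.03131 (2021)
16. Guruswami, V.: Constructions of codes from number fields. IEEE Trans. Inf. Theory **49**, 594–603 (2003)
17. Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. J. Comput. Syst. Sci. **62**, 367–375 (2001)
18. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63**, 512–530 (2001)
19. Lenstra, H.W.: Codes from algebraic number fields. In: Mathematics and Computer Science II. CWI Monographs, vol. 4, pp. 95–104. North-Holland, Amsterdam (1986)
20. Mount, D.M., Netanyahu, N.S., Piatko, C.D., Silverman, R., Wu, A.Y.: On the least trimmed squares estimator. Algorithmica **69**, 148–183 (2014)
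21. Neukirch, J., Schmidt, A., Wingberg, K.: Cohomology of Number Fields, 2nd edn. Springer, Berlin (2008)
22. Pătraşcu, M., Williams, R.: On the possibility of faster SAT algorithms. In: Proc. 21st ACM-SIAM Sympos. Discrete Algorithms, pp. 1065–1075 (2010)
23. Roth, K.F.: On a problem of Heilbronn. J. Lond. Math. Soc. **26**, 198–204 (1951)
24. Saha, B., Xu, Y., Ye, C.: Furthest pair requires quadratic time in superconstant dimension under SETH. Preprint (2026)
25. Williams, R.: On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity. In: Proc. 29th ACM-SIAM Sympos. Discrete Algorithms, pp. 1207–1215 (2018)
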